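# Identifiability of generic Hodgkin-Huxley neurons with unknown gating functions from a few distinct spikes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hodgkin-Huxley (HH) models are routinely fitted to voltage recordings, increasingly with no functional form imposed on the kinetics. We determine how much noise-free data such a fit needs. We consider single-compartment neurons with $n$ gates whose gated currents have at least two different reversal potentials and include one of degree two or more. The $2n$ steady-state and time-constant curves are smooth and generic, but the experiment need not be generic. We prove that *any* $2n+1$ distinct passages through a voltage interval, each at a constant and possibly unknown current, determine the neuron on that interval among all models of this class with at most $n$ gates. The number of gates, their grouping into currents, the exponents, the reversal potentials of the gated currents and the time constants are determined exactly. The gates and their steady states are determined up to scaling, together with a shift for currents of degree one. The count is sharp: $2n$ passages fail on suitable subintervals, and with fewer than $2n$, families of arbitrarily high dimension reproduce the data. Thus a periodic burst of $n+1$ spikes identifies a generic neuron over any range that its spikes all cross monotonically, while periodic tonic firing does not. The proofs rest on showing that distinct passages are algebraically independent.

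## 1. Introduction

Hodgkin and Huxley built their model by clamping the voltage and separating the ionic currents [1]. Most recordings do neither. They show the voltage of a cell that is firing spontaneously or under a current step, with all of its currents active. Since very different parameters can produce similar activity [2], it is a basic question whether such a recording determines the currents behind it. The question has become more pressing now that gating curves are fitted by neural networks, so that the unknowns are whole functions [3, 4].

Structural identifiability is best understood for one isolated current under a voltage step. Building on [5], Walch and Eisenberg [6] showed that the time constants are then identifiable, while the conductance and the steady states are identifiable only as a product. They proved that the exponents are identifiable for two gates, conjectured this for any number, and proposed current clamp as a next problem.

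Here we solve the current clamp problem for constant currents and generic kinetics, with the list of currents and all gating functions unknown. Under two mild structural assumptions, any $2n+1$ distinct upstrokes or downstrokes through a voltage interval identify an $n$-gate neuron there, among models with at most $n$ gates. The only ambiguities are the scaling found in [6] and a shift for currents of degree one. No smaller number suffices in general. Because nothing is assumed about the initial state or the size of the current, the result applies to spontaneous activity. For a periodic neuron, the relevant quantity is the number of spikes in a period.

## 2. Methods

### 2.1. Generalized Hodgkin-Huxley neurons

A *model* has gates $m_1,\dots,m_n$, partitioned into currents $c$, and obeys

$$C\frac{dV}{dt}=I-g_L(V-E_L)-\sum_c g_c(V-E_c)M_c(m),\qquad M_c(m)=\prod_{i\in c}m_i^{p_i},$$

$$\frac{dm_i}{dt}=\frac{m_{i,\infty}(V)-m_i}{\tau_i(V)}=\alpha_i(V)-\lambda_i(V)m_i .$$

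Here $C,g_c>0$, the $p_i$ are positive integers, and $\tau_i>0$ and $0<m_{i,\infty}<1$ are $C^\infty$ functions. We call $\theta=(\alpha_i,\lambda_i)_{i\le n}$ the *rates* and write $c(i)$ for the current containing gate $i$. A current is *linear* if $M_c$ has degree one. All models in this paper satisfy two assumptions:

- **(H1)** The reversal potentials $E_c$ of the gated currents are not all equal. In particular $n\ge2$.
- **(H2)** At least one current is not linear.

Both hold whenever the model includes the usual sodium and potassium currents.

Put $\gamma_c=g_c/C$ and $\gamma_L=g_L/C$, and call $b=(I+g_LE_L)/C$ the *drive*. Then

$$\frac{dV}{dt}=S_b(V,m):=b-\gamma_LV+\sum_c\gamma_c(E_c-V)M_c(m).$$

A *passage* through an open interval $J$ is a stretch of recording in which $I$ is constant and $V$ runs through $J$ with $dV/dt\neq0$. Along a passage we use the voltage $v$ as independent variable, and a prime denotes $d/dv$. The gate values $x(v)$ and the *speed* $s(v)=dV/dt$ satisfy

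$$s=S_b(v,x),\qquad s\,x_i'=\alpha_i-\lambda_ix_i . \tag{1}$$

Only the speed is observed. Two passages are *distinct* if their speeds are different functions on $J$, that is, if the two pieces of trace are not time translates. A second model *reproduces* a set of passages if it yields each speed for some drive and some initial gate values.

Earlier theory without a voltage step covers conductances when the kinetics are known [7], and FitzHugh-Nagumo and Morris-Lecar models under a specified input [8]. Unknown functions in general ODE models are studied in [9, 10]. For $r$ unknown *constants*, Sontag [11] showed that $2r+1$ generic experiments suffice. Ovchinnikov, Pillay, Pogudin and Scanlon [12] obtained $r+1$ for generic parameters in rational models. These counts are the closest precedents for ours, but they need finitely many unknowns and independently chosen generic experiments. The spikes of a burst all lie on one trajectory, which the experimenter does not choose.

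### 2.2. Identifiability and differential algebra

We first record the ambiguity that no voltage data can remove.

**Definition 2.1.** Two models are *equivalent on $J$* if, after relabelling, they have the same partition, exponents and $E_c$, and on $J$

$$\tilde\tau_i=\tau_i,\qquad \tilde m_{i,\infty}=a_im_{i,\infty}+d_i,\qquad \tilde\gamma_c\prod_{i\in c}a_i^{p_i}=\gamma_c,\qquad \tilde\gamma_L=\gamma_L-\sum_i\tilde\gamma_{c(i)}d_i .$$

Here $a_i\ne0$ and $d_i$ are constants, and $d_i=0$ unless $c(i)$ is linear.

For equivalent models, the substitution

$$\tilde m_i=a_im_i+d_i,\qquad \tilde b=b-\sum_i\tilde\gamma_{c(i)}d_iE_{c(i)} \tag{2}$$

leaves the voltage unchanged while it stays in $J$.

**Definition 2.2.** The kinetics are *generic* if:

- **(G1)** no nonzero real polynomial in $v$, the rates and their derivatives vanishes on an interval;
- **(G2)** all zeros of the functions $m_{i,\infty}'$ and $\tau_i-\tau_j$ $(i\neq j)$ have finite order.

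The Wronskian $W$ of a finite set of monomials in $v,\theta,\theta',\dots$ is a nonzero polynomial in these variables. Functions whose Wronskian vanishes on an interval are linearly dependent on a subinterval. So (G1) says that each of these countably many $W$ is nonzero on a dense set of voltages.

Testing each $W$ at rational voltages, and using transversality for (G2), shows that generic kinetics form a residual set in the $C^\infty$ topology. For generic kinetics, Baire's theorem also gives a dense set of *good* voltages $v_0$ at which no $W$ vanishes. At a good voltage, the Taylor series of the rates satisfy no algebraic differential equation over $\mathbb R(v)$.

We work with these series inside a larger differential field. Fix a differentially closed field $\mathcal U\supset\mathbb R((v-v_0))$ that is saturated and strongly homogeneous over *small* subfields, meaning those of cardinality at most the continuum. Let $\mathcal C$ be its field of constants. We write $A\langle y\rangle$ for the differential field generated by $A$ and $y$. Automorphisms always commute with differentiation, and *conjugates over $A$* are images under automorphisms fixing $A$ pointwise. We use the following standard facts [13, 14, 15].

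1. A small differential extension of a small differential subfield $A$ embeds in $\mathcal U$ over $A$, algebraically independently of any given small extension. Isomorphisms between small differential subfields extend to automorphisms. An element has finitely many conjugates over $A$ exactly when it is algebraic over $A$, and only one exactly when it lies in $A$.
2. Linear first-order systems are solvable in $\mathcal U$, and homogeneous ones have fundamental matrices.
3. Differential transcendence degree is additive in towers. For a finitely generated differential extension, it is zero exactly when the ordinary transcendence degree is finite.
4. Algebraically independent extensions of an algebraically closed field are linearly disjoint.
5. For differential fields $B\subset A$, the Kähler differentials $\Omega_{A/B}$ form a module over the operator ring $A[d/dv]$. Elements are algebraically independent over $B$ exactly when their differentials are linearly independent. A finitely generated $A[d/dv]$-module is the direct sum of a free module and a torsion module.

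A *variation of $A$ over $B$* is a $B$-linear derivation $\delta:A\to\mathcal U$ that commutes with $d/dv$. Equivalently, it is a module homomorphism $\Omega_{A/B}\to\mathcal U$.

A simple example shows why passages must be counted. Suppose there are only two, as in periodic tonic firing, and write $x_{ik}$ for gate $i$ on passage $k$. Wherever $x_{i1}\neq x_{i2}$, the two equations $s_kx_{ik}'=\alpha_i-\lambda_ix_{ik}$ can be solved for $\alpha_i$ and $\lambda_i$. We may therefore bend the $2n$ curves $x_{ik}$ slightly, subject only to the two constraints $S_b(v,x_k)=s_k$, and absorb the change in the kinetics.

## 3. Results and Discussion

### 3.1. Identifiability from $2n+1$ passages

**Theorem 3.1.** *Suppose that a model with $n$ gates and generic kinetics makes $2n+1$ distinct passages through $J$. Then every model with at most $n$ gates that reproduces them is equivalent to it on $J$. The gates and drives of the two models are related by (2) on each passage.*

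The second model may have any smooth kinetics, exponents and grouping of gates, subject to (H1) and (H2). The passages may come from one recording or several. By (2), the time course of each nonlinear current, divided by $C$, is identified during the passages without blocking any channel. If two passages use different known currents, then $b_1-b_2=(I_1-I_2)/C$ also identifies $C$.

Most of the proof takes place in $\mathcal U$. Let $\Bbbk\subset\mathcal C$ be a small field containing $\mathbb R$ and the constants under discussion, and let $R=\Bbbk(v)$. A *formal model* consists of a partition, exponents and constants $\gamma_c\neq0$, $\gamma_L$, $E_c$ in $\Bbbk$ satisfying (H1) and (H2), together with rates in $\mathcal U$. It is *generic* if its rates are differentially independent over $R$, and hence over $\mathcal C(v)$.

A *solution* is a pair $(b,x)\in\Bbbk\times\mathcal U^n$ satisfying (1) with $s\ne0$. We often omit $b$, and call $x$ *free* over a field if its $n$ coordinates are algebraically independent over that field. In Sections 3.1.1–3.1.3 we fix a generic formal model and put $F=R\langle\theta\rangle$.

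#### 3.1.1. Independence of passages

The next theorem is what allows us to dispense with generic experiments. Results of this type are known for Painlevé equations [16], and their connection with statements such as Corollary 3.3(a) is studied in [17].

**Theorem 3.2.** *The $nK$ coordinates of any $K$ distinct solutions are algebraically independent over $\mathcal CF$.*

*Proof.* Let the solutions be $(b_k,x_k)$, with speeds $s_k$, and put $L=\mathcal C(v,x_1,\dots,x_K)$.

We first show that the rates and their derivatives are algebraically independent over $L$. Otherwise, take a relation over $L$ of least order $j$, and of least degree among those. Its partial derivative with respect to some $\theta_a^{(j)}$ does not vanish. Since $L'\subset L(\theta)$, repeated differentiation puts every derivative of $\theta_a$ in the field generated over $L$ by $\theta_a,\dots,\theta_a^{(j)}$ and the other rates with their derivatives. Then $\theta_a$ is differentially algebraic over $\mathcal C(v)$ and the other rates, a contradiction. It remains to show that $L$ has transcendence degree $nK$ over $\mathcal C(v)$.

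By (1) and the independence just proved, each $f\in L$ has a unique expansion

$$f'=\partial f+\sum_i(\alpha_i\,P_if-\lambda_i\,Q_if)$$

with coefficients in $L$. Uniqueness makes $\partial,P_i,Q_i$ derivations of $L$. They kill $\mathcal C$ and satisfy $\partial v=1$, $\partial x_{jk}=0$, $P_iv=Q_iv=0$, and

$$P_ix_{jk}=\delta_{ij}/s_k,\qquad Q_ix_{jk}=\delta_{ij}x_{ik}/s_k .$$

Let $G=\gamma_L+\sum_c\gamma_cM_c$ and $\phi_k=G(x_k)/s_k$. Since $\partial s_k=-G(x_k)$, the $l$-fold commutator $[\partial,\dots,[\partial,P_i]]$ kills $\mathcal C(v)$ and sends $x_{jk}$ to $\delta_{ij}\,l!\,\phi_k^l/s_k$. If the $\phi_k$ are distinct, a Vandermonde determinant shows that these derivations, for $i\le n$ and $0\le l<K$, are linearly independent. The transcendence degree is then $nK$. Taking $K=1$ shows that every solution is free over $\mathcal C(v)$.

Suppose finally that $\phi_1=\phi_2$. The element $\rho=v+1/\phi_1$ equals $\rho_k(x_k)$ for both $k=1$ and $k=2$, where

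$$\rho_k(m)=\frac{b_k+\sum_c\gamma_cE_cM_c(m)}{G(m)},\qquad \frac{\partial\rho_k}{\partial m_i}=\frac{E_{c(i)}-\rho_k}{G}\,\frac{\partial G}{\partial m_i}.$$

By (H1), $\rho_1$ is not constant, so none of its partial derivatives is zero. Since $x_1$ is free, $P_i\rho\ne0$. But $Q_i\rho=x_{i1}P_i\rho=x_{i2}P_i\rho$. Hence $x_1=x_2$, and then $b_1=b_2$, contrary to assumption. ∎

For a differential field $A\supset F$ and a drive $b$, define a derivation of $A[m_1,\dots,m_n]$ by

$$\mathcal D=S_b\,\partial_0+X,\qquad X=\sum_i(\alpha_i-\lambda_im_i)\partial_i .$$

Here $\partial_i=\partial/\partial m_i$, and $\partial_0$ differentiates coefficients. Along a solution, $\mathcal D$ is the time derivative $s\,d/dv$.

**Corollary 3.3.** *Let $A\supset F$ be a small differential field.*

*(a) Distinct solutions, none of them algebraic over $A$, have jointly algebraically independent coordinates over $A$.*

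*(b) Distinct solutions have distinct speeds, and $F(x)=F\langle s\rangle$ for every solution.*

*(c) Let $H\supset\mathcal CF$ have finite transcendence degree over $\mathcal CF$ and be stable under all automorphisms over $A$. Then every solution that is not algebraic over $A$ is free over $H$.*

*(d) If $A$ is algebraically closed, no irreducible $\varphi\in A[m]$ divides $\mathcal D\varphi$.*

*Proof.* (a) Suppose that $K$ such solutions satisfy a relation over $A$. Take $N$ conjugates of this $K$-tuple that are algebraically independent of one another over $A$. They give $NK$ distinct solutions. Each copy satisfies the same relation, which has finitely many coefficients. Their transcendence degree over $F$ is therefore at most $(nK-1)N+O(1)$, contradicting Theorem 3.2 for large $N$.

(b) Equality of two speeds would be a relation forbidden by Theorem 3.2. Hence $x$ has no other conjugate over $F\langle s\rangle$, and so lies in that field. The reverse inclusion follows from (1).

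(c) If $x$ is not free over $H$, neither is any of its infinitely many conjugates over $A$. Then $N$ of them have transcendence degree at most $(n-1)N+O(1)$ over $\mathcal CF$, again contradicting Theorem 3.2.

(d) Suppose $\varphi\mid\mathcal D\varphi$. If $\varphi\nmid S_b$, then $S_b^{-1}\mathcal D$ makes the fraction field of $A[m]/(\varphi)$ a differential extension of $A$. Embedding it in $\mathcal U$ gives a solution of transcendence degree $n-1$ over $A$. Since $n\geq2$, this contradicts (a).

If $\varphi\mid S_b$, we may take its coefficients in the algebraic closure $\overline R$. Now $\varphi$ divides $\mathcal DS_b$, and hence $XS_b$. The rates are linearly independent over $\overline R$, so $\varphi$ divides every $m_i\partial_iS_b$, and hence every $M_c$. This is impossible because different currents share no gate. ∎

#### 3.1.2. Identifiable combinations

We next show that the gates are essentially the only polynomials in the state that obey first-order kinetics. The use of weights follows the study of invariant divisors of Painlevé equations [18].

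**Lemma 3.4.** *Let $A\supset F$ be a differential field. Suppose that $\psi\in A[m]\setminus A$ satisfies $\mathcal D\psi=\beta-\mu\psi$ with $\beta,\mu\in A$. Then $\psi=am_i+d$ for some $i$ and some constants $a\neq0$ and $d$. Moreover $\mu=\lambda_i$ and $\beta=a\alpha_i+d\lambda_i$.*

*Proof.* Give $m_j$ the weight $w_j=1/\deg M_{c(j)}$, so that $T=\sum_c\gamma_c(E_c-v)M_c$ has weight one. Let $h>0$ be the top weight of $\psi$, put $\chi=\partial_0\psi$, and let a subscript $e$ denote the part of weight $e$. For $e>0$ the equation reads

$$T\chi_{e-1}+(b-\gamma_Lv)\chi_e+\Big(\mu-\sum_j\lambda_jm_j\partial_j\Big)\psi_e+\sum_j\alpha_j\partial_j\psi_{e+w_j}=0. \tag{3}$$

Since $S_b\chi=\beta-(X+\mu)\psi$ has weight at most $h$, we have $\chi_e=0$ for $e>h-1$.

Choose $i$ with $\partial_i\psi_h\ne0$, from a nonlinear current if possible. We claim that

$$\chi_e=0\quad\text{for all } e\ge h-w_i. \tag{4}$$

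If $w_i<1$, this has just been shown. Otherwise $\psi_h$ involves only gates of linear currents, and by (3) with $e=h$, so does $T\chi_{h-1}$. By (H2), no nonzero multiple of $T$ has this property. So $\chi_{h-1}=0$, which proves (4). Thus $\psi_e\in\mathcal C[m]$ for $e\geq h-w_i$.

Suppose $h>w_i$, and reduce modulo $T$. The map $\mathcal C[m]\to\mathcal C(v)[m]/(T)$ is injective. Indeed, $\sum\gamma_cE_cM_c/\sum\gamma_cM_c$ is nonconstant by (H1), and substituting it for $v$ kills $T$ and fixes $\mathcal C[m]$. Equation (3) with $e=h$ gives $\mu\psi_h\equiv\sum_j\lambda_jm_j\partial_j\psi_h$, so $\mu$ is a $\mathcal C(v)$-linear combination of the $\lambda_j$.

Equation (3) with $e=h-w_i$ is now a linear relation among the rates, with coefficients in $\mathcal C(v)[m]/(T)$. The rates are linearly independent over $\mathcal C(v)$, so every coefficient vanishes. But the coefficient of $\alpha_i$ is $\partial_i\psi_h\not\equiv0$, a contradiction.

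Hence $h=w_i$, and (4) gives $\psi\in\mathcal C[m]$. The equation becomes $X\psi=\beta-\mu\psi$. Independence of the rates puts every $\partial_j\psi$ and every $m_j\partial_j\psi$ in the $\mathcal C$-span of $1$ and $\psi$. The first condition forces $\psi$ to be affine, and the second then gives $\psi=am_i+d$. Substitution yields $\mu$ and $\beta$. ∎

Consider the $2n$ combinations

$$\eta=\big(\lambda_i'/\lambda_i,\ \ m_{i,\infty}''/m_{i,\infty}'\big)_{i\le n},\qquad m_{i,\infty}=\alpha_i/\lambda_i .$$

The rates are differentially algebraic over $R\langle\eta\rangle$, so the components of $\eta$ are differentially independent over $R$.

**Theorem 3.5.** *Let $A\supset R$ be a small differential field containing the rates of two generic formal models. Let $x$ and $\tilde x$ be solutions of the respective models, each free over $A$, such that $A(x)$ and $A(\tilde x)$ have the same algebraic closure. Then $\tilde\eta$ is a permutation of $\eta$. If also $\tilde s=s$, then the relations of Definition 2.1 and (2) hold, with $a_i,d_i\in\mathcal C$.*

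*Proof.* Clearly $\tilde n=n$, and we may assume that $A$ is algebraically closed. By Corollary 3.3(a), $\tilde x$ and a second conjugate of it over $A(x)$ would together have transcendence degree $2n$ over $A$. This is impossible, since both are algebraic over $A(x)$. So $\tilde x$ lies in $A(x)$, and by symmetry $A(x)=A(\tilde x)$.

Identify this field with $A(m)$ and write $\tilde x_j=\psi_j(m)$. With $\omega=s/\tilde s$,

$$\mathcal D\psi_j=\omega\,(\tilde\alpha_j-\tilde\lambda_j\psi_j). \tag{5}$$

Suppose that $\psi_j$ has a pole of order $k_j$ along an irreducible $\varphi$. By Corollary 3.3(d), $\mathcal D\varphi$ is a unit at $\varphi$. Dividing (5) by $\psi_j$ shows that $\omega$ has a simple pole there, with

$$\omega\varphi/\mathcal D\varphi\equiv k_j/\tilde\lambda_j \pmod\varphi .$$

No ratio $\tilde\lambda_j/\tilde\lambda_l$ with $l\neq j$ is a rational number, so the other $\psi_l$ are regular at $\varphi$. For these, (5) forces $\psi_l\equiv\tilde\alpha_l/\tilde\lambda_l\neq0$. Exactly one term of $\tilde s=\tilde S_{\tilde b}(v,\psi)$ therefore has a pole. Since $s$ is a polynomial, $\omega$ vanishes along $\varphi$, a contradiction.

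So the $\psi_j$ are polynomials, and by symmetry $A[x]=A[\tilde x]$. The elements $\tilde\alpha_j-\tilde\lambda_j\psi_j$ for $j=1,2$ are coprime in this ring, so (5) shows that $\omega$ is a polynomial. By symmetry so is $\kappa=1/\omega$, and hence $\kappa\in A$. Lemma 3.4 now applies to (5). After relabelling,

$$\tilde x_i=a_ix_i+d_i,\qquad\tilde\lambda_i=\kappa\lambda_i,\qquad\tilde m_{i,\infty}=a_im_{i,\infty}+d_i .$$

It remains to compare the two sides of the polynomial identity $\tilde S_{\tilde b}(v,am+d)=\kappa S_b(v,m)$. Degrees in $m_i$ give $\tilde p_i=p_i$. Two gates share a current exactly when the corresponding mixed partial derivative is nonzero, so the partitions agree. The coefficient of $M_c$ gives

$$\tilde\gamma_c(v-\tilde E_c)\prod_{i\in c}a_i^{p_i}=\kappa\,\gamma_c(v-E_c).$$

Thus $\kappa$ is a rational function of $v$, and any finite pole would have to equal every $E_c$. By (H1) it has none. So $\tilde E_c=E_c$ and $\kappa$ is constant, which gives $\tilde\eta=\eta$. For a nonlinear current, the coefficient of $M_c/m_i$ gives $d_i=0$. If $\tilde s=s$, then $\kappa=1$, and the terms free of $m$ give the formulas for $\tilde\gamma_L$ and $\tilde b$. ∎

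#### 3.1.3. Counting passages

We need an infinitesimal form of Theorem 3.5. Its proof uses a field of definition, as in [12]. The idea of controlling such a field by linearization goes back to [19].

**Lemma 3.6.** *Let $A\supset F$ be a small algebraically closed differential field, and let $x$ be a solution free over $A$. Let $y$ be a finite tuple such that $A\langle y\rangle$ and $A(x)$ have the same algebraic closure $E$. Let $\delta$ be a variation of $E$ over $R$. If $\delta y=0$ and $x$ is free over $A(\delta A)$, then $\delta\eta=0$.*

*Proof.* Among the monomials in $y,y',\dots$, choose a basis $(e_l)$ of their $A$-span, and expand every monomial as $\sum_l c_le_l$. Let $A_0\subset A$ be the differential field generated over $R$ by all the coefficients $c_l$. Applying $\delta$ to an expansion gives $\sum_l(\delta c_l)e_l=0$. Since $E$ and $A(\delta A)$ are linearly disjoint over $A$, every $\delta c_l$ is zero. So $\delta$ kills $A_0$, and it suffices to show that $\eta$ is algebraic over $A_0$.

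Let $\sigma$ be an automorphism over $A_0$, and let $A^*$ be the compositum of $A$ and $\sigma A$. Replacing $(x,y)$ by a conjugate over $A$ does not change $A_0$, so we may assume that $x$ is free over $A^*$. The $e_l$ are then linearly independent over $\sigma A$. Hence $y$ and $\sigma y$ satisfy the same differential equations over $\sigma A$, namely the linear consequences of the expansions above. Choose an automorphism $\sigma_1$ over $\sigma A$ with $\sigma_1\sigma y=y$.

Now $\tilde x=\sigma_1\sigma x$ is a solution of the generic formal model with rates $\sigma\theta$. The fields $A^*(\tilde x)$, $A^*\langle y\rangle$ and $A^*(x)$ have the same algebraic closure. By Theorem 3.5, $\sigma\eta$ is a permutation of $\eta$. So $\eta$ has finitely many conjugates over $A_0$. ∎

Given distinct solutions $x_1,x_2,\dots$ with speeds $s_1,s_2,\dots$, put

$$A_k=\overline{F(x_1,\dots,x_k)},\qquad B_k=R\langle s_1,\dots,s_k\rangle .$$

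The field $B_k$ is generated by the data, while $A_k$ also contains the hidden quantities.

**Theorem 3.7.** *(a) For $K\le2n$, the speeds $s_1,\dots,s_K$ are differentially independent over $R$.*

*(b) If $y$ is a finite tuple in $A_{2n+1}$ that is not contained in $A_{2n}$, then $\eta$ is algebraic over $B_{2n}\langle y\rangle$.*

*Proof.* (a) Suppose that $s_{k+1}$ is differentially algebraic over $B_k$ for some $k<2n$. Some component $\eta_a$ is differentially transcendental over $B_k$, so $d\eta_a$ is not a torsion element of the finitely generated module $\Omega_{A_k/B_k}$. There is therefore a module homomorphism to $A_k[d/dv]$ that sends $d\eta_a$ to an operator $\Lambda\ne0$. Applying the image operators to $f\in\mathcal C[v]$ gives a variation $\delta_f$ of $A_k$ over $B_k$. It takes values in $\mathcal CA_k$, and $\delta_f\eta_a=\Lambda f$.

Extending $\delta_f$ to a variation $\delta$ of $A_{k+1}$ amounts to choosing a solution $\xi=\delta x_{k+1}$ of the linearization of (1), and such solutions exist. The pairs $(f,\xi)$ form a $\mathcal C$-vector space on which $\delta s_{k+1}$ depends linearly. Moreover, $\delta s_{k+1}$ solves the linearization of the minimal differential equation of $s_{k+1}$ over $B_k$, so it lies in a fixed finite-dimensional space.

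We can thus arrange $\delta s_{k+1}=0$ for all $f$ in a subspace of finite codimension, and in particular for some $f$ with $\Lambda f\neq0$. By Theorem 3.2, $x_{k+1}$ is free over $\mathcal CA_k$. In view of Corollary 3.3(b), this contradicts Lemma 3.6 with $y=s_{k+1}$.

(b) Write $A=A_{2n}$, $B=B_{2n}$ and $x=x_{2n+1}$. By (a), $A$ has finite transcendence degree over $B$. The variations of $A$ over $B$ are therefore the solutions of a square linear first-order system, whose unknowns are their values on a transcendence basis. Let $H$ be the field generated over $\mathcal CA$ by the values of all these variations. It has finite transcendence degree over $\mathcal CF$ and is stable under automorphisms over $A$. By Corollary 3.3(c), $x$ is free over $H$.

Since $y$ is algebraic over $A(x)$ but not over $A$, the solution $x$ is not free over $A\langle y\rangle$. By Corollary 3.3(a), it is algebraic over that field. Lemma 3.6 now shows that every variation of $A_{2n+1}$ over $B\langle y\rangle$ kills $\eta$. The module $\Omega_{A_{2n+1}/B\langle y\rangle}$ is finite-dimensional, so the existence of a fundamental matrix shows that variations separate its elements. Hence $d\eta=0$ in this module, as required. ∎

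#### 3.1.4. Proof of Theorem 3.1

We first prove the formal version.

**(F)** *Suppose that a generic formal model with $n$ gates and a formal model with $\tilde n\le n$ gates have solutions with the same $2n+1$ pairwise distinct speeds. Then $\tilde n=n$, and the relations of Definition 2.1 and (2) hold for the models and for all these solutions.*

The speeds are differentially algebraic over $R\langle\tilde\theta\rangle$, and $2n$ of them are differentially independent by Theorem 3.7(a). Hence $\tilde n=n$ and the second model is also generic. All the results above now apply to both models, with the same fields $B_k$.

Theorem 3.7(b) for the second model, with $y=s_{2n+1}$, shows that $\tilde\eta$ is algebraic over $B_{2n+1}$. So $\tilde\eta$ lies in $A_{2n+1}$. If it does not lie in $A_{2n}$, then Theorem 3.7(b) for the first model, with $y=\tilde\eta$, shows that $\eta$ lies in $\tilde A_{2n}$. Exchanging the models if necessary, we may assume that $\tilde\eta$ lies in $A_{2n}$.

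By the definition of $\tilde\eta$, each $\tilde\lambda_i$ and $\tilde m_{i,\infty}$ then solves a homogeneous linear differential equation over $A_{2n}$. Apply Corollary 3.3(c) to the differential field generated over $\mathcal CA_{2n}$ by all solutions of these equations. It shows that $x_{2n+1}$ is free over $A=F\langle\tilde\theta\rangle$. By Corollary 3.3(b),

$$A(x_{2n+1})=A\langle s_{2n+1}\rangle=A(\tilde x_{2n+1}),$$

so Theorem 3.5 gives the equivalence. For each $k$, the substitution (2) takes $(b_k,x_k)$ to a solution of the second model with speed $s_k$. By Corollary 3.3(b), this solution is $(\tilde b_k,\tilde x_k)$. This proves (F).

Now return to smooth models, and take Taylor series at a good voltage $v_0\in J$. By uniqueness for (1), distinct passages have distinct pairs $(b_k,x_k(v_0))$. They therefore give distinct solutions, and so distinct speeds. By (F), the required relations hold for the Taylor series at $v_0$. The constants are real, since $a_i=\tilde m_{i,\infty}'/m_{i,\infty}'$. We must show that the relabelling and the constants do not depend on $v_0$.

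For each permutation $\pi$, consider the set of $v\in J$ at which every $\tilde\tau_{\pi(i)}-\tau_i$ vanishes to infinite order. These finitely many closed sets cover the good voltages, and hence cover $J$. They are disjoint by (G2). Since $J$ is connected, one relabelling works throughout.

By continuity, $\tilde m_{i,\infty}''m_{i,\infty}'=\tilde m_{i,\infty}'m_{i,\infty}''$ on $J$. So $\tilde m_{i,\infty}'/m_{i,\infty}'$ is locally constant away from the zeros of $m_{i,\infty}'$. These zeros have finite order, so they are isolated and the constant is the same on both sides of each. Thus $a_i$, and then $d_i$, is the same throughout $J$. The remaining relations extend from the good voltages by continuity. ∎

### 3.2. Non-identifiability with fewer passages

**Theorem 3.8.** *Suppose that a model with $n$ gates and generic kinetics makes $K$ distinct passages through $J$.*

*(a) If $K\le2n$, there is a subinterval of $J$ on which, for every sufficiently small $\varepsilon$, the passages are reproduced by an $n$-gate model with reversal potentials $E_c+\varepsilon$.*

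*(b) If $K<2n$, then for every $N$ the model lies in an $N$-parameter family of pairwise inequivalent models that reproduce the passages on all of $J$. Only the kinetics and gate values change, and only on a compact subinterval. If a recording visits $J$ only by these passages, each repeated any number of times, then every member reproduces the entire recording.*

*Proof.* By (G1) and Theorem 3.2, the functions $v,x_k,\theta,\theta',\dots$ satisfy no polynomial relation on any subinterval. We may treat them as indeterminates generating a differential field $E$, with derivation given by (1). Each nonzero element of $E$ is then defined and nonzero on an open dense set of voltages.

By Theorem 3.7(a), we can complete $s=(s_1,\dots,s_K)$ to a differential transcendence basis $(s,z)$ of $E$ over $\mathbb R(v)$, where $z$ consists of $2n-K$ of the rates. Choose a finite transcendence basis $q$ of $E$ over $\mathbb R(v)\langle s,z\rangle$ from among the indeterminates. The elements $q'$, $\theta$ and $x_k$ are algebraic over $\mathbb R(v)\langle s,z\rangle(q)$. On a suitable subinterval, the implicit function theorem applied to their minimal polynomials gives

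$$q'=f,\qquad\theta=\Theta,\qquad x_k=\Xi_k, \tag{6}$$

where $f,\Theta,\Xi_k$ are analytic algebraic functions of $v$, $q$ and finitely many derivatives of $(s,z)$.

These arguments satisfy no polynomial relation along the true trajectory. So an identity between algebraic functions of them that holds along that trajectory holds identically. In particular, take *any* smooth $(s,z)$ close to the true functions, and any nearby solution of $q'=f$. Then $\Theta$ and $\Xi_k$ satisfy (1) with speeds $s_k$, and the chosen components of $\Theta$ equal $z$. For small changes, these rates extend to smooth kinetics with $\tau_i>0$ and $0<m_{i,\infty}<1$.

(a) Apply this construction to the speeds $s_k(v+\varepsilon)$ on a slightly smaller interval, and then translate the voltage by $\varepsilon$. The result has the original speeds, and all its reversal potentials are shifted by $\varepsilon$.

(b) Keep $s$ fixed and vary $z$. By adjoining derivatives of $z$ to $q$, write the first equation of (6) as a control system $u'=f(v,u,\zeta)$, where $\zeta$ is a sufficiently high derivative of $z$. We seek compactly supported changes of $\zeta$ that leave $u$ unchanged at both ends of an interval.

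Define $Y_0=f_\zeta$ and $Y_{l+1}=f_uY_l-Y_l'$. Over the field of algebraic functions, the span of the columns of $Y_0,\dots,Y_l$ eventually stabilizes, with dimension $r$, say. Shrink the interval so that a corresponding $r\times r$ minor does not vanish along the true trajectory, and hence along nearby ones.

Along each of these trajectories, the derivative of the endpoint with respect to compactly supported changes of $\zeta$ has rank exactly $r$. This is the usual rank computation for time-varying linear systems [20]. A solution of the adjoint equation annihilates the image exactly when it annihilates $Y_0$ throughout the interval, and hence all the $Y_l$. Conversely, the span of the $Y_l$ is invariant under the linearized flow.

Choose $r+N$ linearly independent test functions, of which the first $r$ attain this rank. The endpoint map has constant rank $r$ near the origin of their span, so its fibre through the origin is an $N$-dimensional manifold. Through (6), its points give different rates that reproduce the passages, with rates and gates unchanged near the ends of the interval. The modified passages therefore join the rest of the recording.

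Any two members agree with the original generic kinetics near the ends of $J$. An equivalence between them must therefore have trivial relabelling, $a_i=1$ and $d_i=0$. So different members are inequivalent. ∎

### 3.3. Applications

#### 3.3.1. Tonic firing and bursting

Say that a spike *spans* $J$ if both its upstroke and its downstroke contain a passage through $J$.

**Corollary 3.9.** *Consider one trajectory of an $n$-gate model with generic kinetics at any constant current, including zero. Here "identify" has the meaning of Theorem 3.1.*

*(a) If the trajectory is not periodic, any $n+1$ spikes that span $J$ identify the model on $J$.*

*(b) Suppose it is periodic, with $\ell$ spikes spanning $J$ in each minimal period and no other visits to $J$. If $\ell\ge n+1$, one period identifies the model on $J$. If $\ell\le n-1$, no length of recording does.*

*Proof.* If two passages have the same speed, Corollary 3.3(b) at a good voltage shows that they have the same gate values there. The state then recurs, so the two passages differ by a period. Now apply Theorems 3.1 and 3.8(b). ∎

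For the classical structure, with currents $m^3h$ and $n^4$, there are three gates. With generic kinetics, four spikes of a non-periodic step response suffice on any interval they span. Periodic single spikes or doublets leave the kinetics there undetermined. Discarding the initial transient of a tonically firing cell can therefore turn an identifiable problem into an unidentifiable one.

#### 3.3.2. Analytic kinetics

Condition (G1) fails for the usual closed-form rates, since they satisfy algebraic differential equations. If the competing exponents are bounded, it can be replaced by a single inequation.

**Corollary 3.10.** *Fix the partition, exponents and constants of the true model, and a bound on the exponents of competing models. There is a nonzero real polynomial $\Delta$ in $v$ and finitely many derivatives of the rates such that the conclusion of Theorem 3.1 holds for all real-analytic true kinetics with $\Delta\not\equiv0$.*

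*Proof.* There are finitely many competing partitions and exponents. So the property asserted in (F), quantified over all competing constants and rates and over all drives and solutions, is a first-order property of $\theta\in\mathcal U^{2n}$ with parameters in $\mathbb R(v)$. By quantifier elimination for differentially closed fields [14], it is equivalent to a Boolean combination of finitely many differential polynomial equations over $\mathbb R(v)$.

Let $\Delta$ be the product of the nonzero polynomials that occur, with denominators cleared. If $\Delta(\theta)\neq0$, each equation has the same truth value as for differentially independent rates, so the property holds. Multiply $\Delta$ by the factors $\lambda_i-\lambda_j$ $(i\ne j)$ and $\alpha_i'\lambda_i-\alpha_i\lambda_i'$ to ensure (G2). For analytic kinetics with $\Delta\not\equiv0$, the Taylor series of $\Delta$ is nonzero at every voltage, and distinct speeds have distinct series. The last part of Section 3.1.4 then applies unchanged. ∎

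For example, start with any analytic kinetics and add polynomials of sufficiently high degree to the functions $\log\tau_i$ and $\operatorname{logit}m_{i,\infty}$. Then $\Delta\not\equiv0$ for almost all coefficients, including arbitrarily small ones. We have not computed $\Delta$, and we do not claim the result for the exact rate functions of 1952.

## 4. Conclusions

For generic neurons satisfying (H1) and (H2), voltage recordings at constant current contain the same kind of information as voltage clamp recordings of separated currents. On any interval crossed in $2n+1$ different ways, they determine the currents, exponents and time constants among models with at most $n$ gates. The scaling described in [6] remains, along with a shift for linear currents, and there is no other ambiguity. Below $2n$ crossings, there is instead exact degeneracy of arbitrarily high dimension.

The count has a simple reading: each of the $2n$ unknown curves uses up one passage, and one more determines everything else. That *any* distinct passages will do is a consequence of Theorem 3.2. Successive spikes are determined by one another dynamically, yet algebraically they behave like independent experiments.

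Several questions remain. With exactly $2n$ passages, we have shown failure on short intervals, but have not decided what a complete recording determines. Some restriction on competitors with more than $n$ gates is necessary, since $m^3$ can be written as a product of three identical gates. Our results also assume perfect data. Spikes that approach a limit cycle are distinct but nearly equal, and estimates based on them are likely to be poorly conditioned. Finally, the present proofs do not cover instantaneous or calcium-dependent gates, Markov schemes, or continuously varying stimuli.

## References

[1] A. L. Hodgkin and A. F. Huxley, "A quantitative description of membrane current and its application to conduction and excitation in nerve," *J. Physiol.* 117, 1952.

[2] A. A. Prinz, D. Bucher, and E. Marder, "Similar network activity from disparate circuit parameters," *Nat. Neurosci.* 7, 2004.

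[3] J. Beck, M. Deistler, D. V. Molnár, J. H. Macke, and P. Berens, "Learning hybrid biophysical neuron models with neural ODEs," arXiv:2606.16693, 2026.

[4] P. Zang, J. Hao, and Y. Cai, "Retracing Hodgkin and Huxley: state recovery does not certify mechanism," arXiv:2609.34566, 2026.

[5] D. Csercsik, K. M. Hangos, and G. Szederkényi, "Identifiability analysis and parameter estimation of a single Hodgkin–Huxley type voltage dependent ion channel under voltage step measurement conditions," *Neurocomputing* 77, 2012.

[6] O. J. Walch and M. C. Eisenberg, "Parameter identifiability and identifiable combinations in generalized Hodgkin-Huxley models," arXiv:1511.05227, 2015.

[7] T. B. Burghi, M. Schoukens, and R. Sepulchre, "Feedback identification of conductance-based models," *Automatica* 123, 2021.

[8] S. J. Cox and L. Ji, "Discerning ionic currents and their kinetics from input impedance data," *Bull. Math. Biol.* 63, 2001.

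[9] E. Busvelle and J.-P. Gauthier, "On determining unknown functions in differential systems, with an application to biological reactors," *ESAIM Control Optim. Calc. Var.* 9, 2003.

[10] T. E. Loman, A. P. Browning, and R. E. Baker, "Structural functional identifiability and model discovery in differential equation models," arXiv:2606.30289, 2026.

[11] E. D. Sontag, "For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification," *J. Nonlinear Sci.* 12, 2002.

[12] A. Ovchinnikov, A. Pillay, G. Pogudin, and T. Scanlon, "Multi-experiment parameter identifiability of ODEs and model theory," arXiv:2011.10868, 2020.

[13] E. R. Kolchin, *Differential Algebra and Algebraic Groups*. Academic Press, 1973.

[14] D. Marker, "Model theory of differential fields," in *Model Theory of Fields*, Lecture Notes in Logic 5. Springer, 1996.

[15] N. Jacobson, *The Theory of Rings*. American Mathematical Society, 1943.

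[16] J. Nagloo and A. Pillay, "On the algebraic independence of generic Painlevé transcendents," *Compos. Math.* 150, 2014.

[17] J. Freitag, R. Jaoui, and R. Moosa, "When any three solutions are independent," *Invent. Math.* 230, 2022.

[18] H. Umemura and H. Watanabe, "Solutions of the second and fourth Painlevé equations, I," *Nagoya Math. J.* 148, 1997.

[19] A. Pillay and M. Ziegler, "Jet spaces of varieties over differential and difference fields," *Selecta Math.* 9, 2003.

[20] L. M. Silverman and H. E. Meadows, "Controllability and observability in time-variable linear systems," *SIAM J. Control* 5, 1967.
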